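# Dimension-Free Error Control for SIN Selection of Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SIN method of Drton and Perlman selects a Gaussian graphical model by testing one partial correlation per edge, with the Šidák–Holm correction. Its error guarantee is a limit statement for a fixed number $p$ of variables and a fixed covariance matrix. We prove a finite-sample guarantee that is uniform in both. If exact marginal $p$-values are used and every test has at least $\nu$ residual degrees of freedom, then at any level $\alpha\le1/2$ a false edge is included with probability at most $\alpha(1+C(\log\nu)^9/\sqrt\nu)$, where $C$ is an absolute constant. This holds for undirected, bidirected, acyclic directed, LWF and AMP graphs. For bidirected graphs $p$ is unrestricted. For the other types the error vanishes whenever $n-p\to\infty$, however slowly. We also show that the error term cannot be omitted in general, and that the theorem fails with Fisher's $z$-approximation in place of exact $p$-values.

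*Key words and phrases.* Graphical model selection, familywise error rate, Šidák's inequality, partial correlation, Stein kernel.

## 1. INTRODUCTION

A missing edge in a Gaussian graphical model stands for a vanishing partial correlation, so selecting the graph is a multiple testing problem. Drton and Perlman (2004, 2008) solve it by applying the inequality of Šidák (1967) to the limiting normal law of the sample partial correlations. Their SIN method includes no false edge with probability at least $1-\alpha$ in the limit $n\to\infty$, with $p$ and the covariance matrix $\Sigma$ fixed. The same limit underlies the Šidák and max-$T$ procedures in Drton and Perlman (2007) and Achard et al. (2020). In finite samples Bonferroni's inequality is available. It validates the more conservative procedure of Holm (1979), but for Šidák's critical values it gives only the bound $-\log(1-\alpha)$.

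Later work lets $p$ grow. Wasserman et al. (2014) and Kuchibhotla et al. (2020) prove Berry–Esseen bounds for partial correlations. They allow nonnormal data but need $p$ to be much smaller than $n$. Gaussian approximations over rectangles tolerate singular covariances (Fang et al., 2023; Chernozhukov et al., 2026), but their worst-case errors grow with the number of statistics. Limit laws for the largest sample correlation assume special structure, such as independence or equicorrelation (Cai and Jiang, 2012; Fan and Jiang, 2019).

We show that SIN needs no condition on $\Sigma$ and none on the number of tests. For example, it is asymptotically valid for undirected graphs with $n=p+\log\log p$ and for bidirected graphs with $p=\exp(e^n)$. In such cases the normal approximation breaks down at the critical value of even a single test. We therefore condition on a slightly perturbed copy of the data. Given this copy, only polynomially many tests (in $\nu$) matter, and their statistics are nearly jointly normal, although no longer centered. A one-sided substitute for Šidák's inequality applies to them, and convexity removes the conditioning.

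Section 2 sets up the tests and Section 3 states the results. Section 4 provides two inequalities for nearly normal vectors, proved in the Appendix. The main theorem is proved in Section 5 for moderate critical values and in Sections 6 and 7 for extreme ones.

## 2. GAUSSIAN GRAPHICAL MODELS AND THEIR EDGE TESTS

**2.1. The hypotheses.** Consider a sample of size $n$ from $\mathcal N_p(\mu,\Sigma)$ with $\Sigma$ nonsingular, and let $V=\{1,\dots,p\}$. For a pair $a=ij$ with $i<j$, absence of an edge means that the partial correlation of variables $i$ and $j$ given a set $K_a$ is zero. We call a pair *null* if this partial correlation vanishes.

As in Drton and Perlman (2008), acyclic directed graphs have a known well-numbering and chain graphs have a known dependence chain. We describe the latter by initial segments $\emptyset=V_0\subset V_1\subset\dots\subset V$, with blocks $V_k\setminus V_{k-1}$. If $j$ lies in block $k$, the conditioning sets are as follows.

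| Type of graph | $K_a$ |
|---|---|
| undirected (UG) | $V\setminus\{i,j\}$ |
| bidirected (BG) | $\emptyset$ |
| acyclic directed (ADG) | $\{1,\dots,j\}\setminus\{i,j\}$ |
| LWF chain graph | $V_k\setminus\{i,j\}$ |
| AMP chain graph, $i$ in block $k$ | $V_k\setminus\{i,j\}$ |
| AMP chain graph, $i\in V_{k-1}$ | $V_{k-1}\setminus\{i\}$ |

Put $\nu_a=n-|K_a|-2$ and $\nu=\min_a\nu_a$. Thus $\nu=n-2$ for BGs and $\nu=n-p$ otherwise. We assume $\nu\ge2$.

Let $r_a$ be the sample partial correlation and $t_a=r_a/\sqrt{1-r_a^2}$. For a null pair, $\sqrt{\nu_a}\,t_a$ has Student's distribution with $\nu_a$ degrees of freedom. Let $P_a$ be the resulting two-sided $p$-value.

**2.2. A representation.** Let $h_1,\dots,h_p\in\mathbb R^p$ have Gram matrix $\Sigma$, put $m=n-1$, and let $X$ be an $m\times p$ standard normal matrix. The centered cross-products of the sample are distributed as the inner products of $Xh_1,\dots,Xh_p$.

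Fix a null pair $a=ij$ and suppress its index. Let the $k=|K_a|$ columns of $H$ be an orthonormal basis of $\operatorname{span}(h_l:l\in K_a)$. Let $u,v$ be the normalized projections of $h_i,h_j$ on the orthogonal complement. Since $a$ is null, $u\perp v$. Define
$$A=XH,\qquad A^+=(A^tA)^{-1}A^t,\qquad Q=I-AA^+,\qquad \beta=A^+X[u,v],$$
$$[\tilde u,\tilde v]=[u,v]-H\beta,\qquad [e,f]=X[\tilde u,\tilde v]=QX[u,v],\qquad T=[e,f]^t[e,f].$$
Terms involving $H$ are absent if $k=0$. With $\hat e=e/|e|$ and $\xi=\langle\hat e,Xv\rangle=T_{12}/\sqrt{T_{11}}$, we have
$$t=\frac{T_{12}}{\sqrt{\det T}}=\frac{\xi}{\sqrt{T_{22}-\xi^2}}.$$
The following facts are standard normal regression theory (Anderson, 2003).

- **(F1)** The variables $\xi\sim\mathcal N(0,1)$, $T_{22}-\xi^2\sim\chi^2_{\nu_a}$ and $X[H,u]$ are independent.
- **(F2)** $T$ is standard Wishart with $\nu_a+1$ degrees of freedom and is independent of $(A,\beta)$. Hence $t$ is independent of $(A,\beta,T_{11},T_{22})$.
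- **(F3)** Each diagonal entry of $(A^tA)^{-1}$ is distributed as $1/\chi^2_{\nu_a+2}$. For a unit vector $z\in\mathbb R^2$, $\beta z$ is distributed as a standard normal vector divided by an independent $\chi_{\nu_a+2}$.

**2.3. Conventions.** The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\phi,\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\|\cdot\|_s$ for the $L^s$ norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

The statistics above are smooth off the set where $X[H,u,v]$ loses rank. This set has codimension $\nu_a\ge2$, also when $X$ is held fixed at a generic value on a subspace of $\operatorname{span}(H,u)$. Almost every line in a given direction therefore misses it. Together with the moment bounds below, this justifies our use of Gaussian integration by parts and Poincaré inequalities.

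## 3. DIMENSION-FREE ERROR CONTROL

**3.1. Methodology.** Put $q_k(\alpha)=1-(1-\alpha)^{1/k}$. The Šidák–Holm procedure visits the $p$-values in increasing order. When $k$ of them remain, it includes the current edge if its $p$-value is at most $q_k(\alpha)$, and stops otherwise. Call the selected graph $\hat G(\alpha)$. This is step-down SIN with exact marginal $p$-values, and it contains the single-step SIN graph.

Suppose that $M$ edges are missing from the true graph $G$. When the first of them is visited, at least $M$ $p$-values remain. Thus $\hat G(\alpha)\not\subseteq G$ only if some missing edge has $P_a\le q_M(\alpha)$.

**3.2. The main result.**

**Theorem 1.** *There is an absolute constant $C$ such that the following holds with $\varepsilon_\nu=C(\log\nu)^9/\sqrt\nu$. For each of the five types of graph, all $n,p,\Sigma$, all $\alpha\in(0,1/2]$, and every set $\mathcal A$ of $M\geq1$ null pairs,*
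$$\Pr\Big[\min_{a\in\mathcal A}P_a\le q_M(\alpha)\Big]\le\alpha(1+\varepsilon_\nu).\tag{3.1}$$
*Consequently, for every distribution in the model of a graph $G$,*
$$\Pr[\hat G(\alpha)\subseteq G]\ge1-\alpha(1+\varepsilon_\nu).$$
*For ADGs both statements hold with $\varepsilon_\nu=0$.*

The left side of (3.1) equals $\alpha$ for independent tests, as arise for BGs from disjoint pairs of independent variables. The leading term is therefore sharp. The error term can be absorbed into the critical values.

**Corollary 2.** *For $\alpha\le 1/2$, the step-down procedure with critical values $\max\{\alpha/k,\;q_k(\alpha/(1+\varepsilon_\nu))\}$ includes a false edge with probability at most $\alpha$. Its graph always contains Holm's. If $\varepsilon_\nu\le\alpha/5$, its critical values strictly exceed Holm's for all $k\ge2$.*

*Proof.* The critical values decrease in $k$, so the argument of Section 3.1 applies. Use Bonferroni's inequality or (3.1), according to which term attains the maximum at $k=M$. For the last claim put $\alpha'=\alpha/(1+\varepsilon_\nu)$. The binomial series gives $q_k(\alpha')\ge(\alpha'/k)(1+\alpha'/4)$ for $k\geq2$, and $\alpha'/4>\varepsilon_\nu$. □

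**3.3. Fisher's z-transform.** Drton and Perlman use $2\bar\Phi(\sqrt{\nu_a-1}\,|\operatorname{artanh}r_a|)$ in place of $P_a$. Let $\hat G^z(\alpha)$ be their selected graph.

**Proposition 3.** *Let $\alpha\le1/2$.*

*(i) If $\log(p/\alpha)\le\sqrt\nu$, then for all five types of graph*
$$\Pr[\hat G^z(\alpha)\not\subseteq G]\le\alpha\big(1+\varepsilon_\nu+C\log^2(p/\alpha)/\nu\big).$$

*(ii) For BGs with $\Sigma=I$ and fixed $\alpha$, the probability of a false edge in $\hat G^z(\alpha)$ tends to one if $n\to\infty$ and $\log p/\sqrt n\to\infty$.*

*Proof.* The null density of $\sqrt{\nu_a-1}\operatorname{artanh}r_a$ is
$$g(y)=(1+O(1/\nu))(2\pi)^{-1/2}\cosh\big(y/\sqrt{\nu_a-1}\big)^{-\nu_a}.$$
Let $M$ be the number of missing edges, and define $x$ by $2\bar\Phi(x)=q=q_M(\alpha)$.

(i) We may take $\nu$ large, since otherwise $\alpha\ge c$ and the bound is trivial. As $\log\cosh z\ge z^2/2-z^4/12$, we have $g(y)\le\phi(y)(1+C(1+y^4)/\nu)$ for $|y|\le10\nu^{1/4}$. By log-concavity, the mass beyond this range is at most $Ce^{-50\sqrt\nu}$.

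Since $q\ge\alpha/p^2\ge e^{-2\sqrt\nu}$ and $x^2\le4\log(p/\alpha)$, each test has true level at most $q(1+C\log^2(p/\alpha)/\nu)$. The exact and approximate rejection regions of a test are nested, and $Mq\le2\alpha$. Now apply (3.1) and a union bound to their differences.

(ii) Here $x^2/\sqrt n\to\infty$. Since $\log\cosh z\le z^2/2-c\min(z^4,z^2)$, we get $\inf_{y\ge x}g(y)/\phi(y)\to\infty$. The expected number of rejections at nominal level $q$ therefore diverges. The sample correlations are pairwise independent, so Chebyshev's inequality finishes the proof. □

The scale $\log p\asymp\sqrt n$ also marks a transition in the limit laws of Cai and Jiang (2012).

**3.4. Example: three independent variables.** Some error term is necessary in Theorem 1.

**Proposition 4.** *For BGs with $p=3$, $\Sigma=I$ and fixed $\alpha$, the probability of a false edge in $\hat G(\alpha)$ is $\alpha+(4x^3\phi(x)^3+o(1))/n$, where $2\bar\Phi(x)=q_3(\alpha)$.*

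*Proof.* Let $I_1,I_2,I_3$ indicate rejection at level $q=q_3(\alpha)$. They are pairwise independent, so the probability in question is $\alpha+E\prod_l(I_l-q)$.

The vector $y=\sqrt m\,(r_{12},r_{13},r_{23})$ has density proportional to $(1-|y|^2/m+2y_1y_2y_3/m^{3/2})^{(m-4)/2}$. Its marginal densities are proportional to $(1-y_l^2/m)^{(m-3)/2}$. Uniformly for $\max_l|y_l|\le\log m$, the ratio of the joint density to the product of the marginals is
$$c_m\Big[1+\frac{y_1y_2y_3}{\sqrt m}+\frac{(y_1y_2y_3)^2/2+R(y)}m+o(1/m)\Big].$$
Here $c_m\to1$, and no monomial of the polynomial $R$ contains all three variables. The excluded region has probability $o(m^{-2})$ under both laws.

Integrate against $\prod_l(I_l-q)$ under the product law. Only the squared term survives, and $E[(I_l-q)y_l^2]\to2x\phi(x)$. □

## 4. ŠIDÁK-TYPE INEQUALITIES FOR NEARLY NORMAL VECTORS

A random matrix $\tau$ is a *Stein kernel* for a centered vector $\xi$ if
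$$E[\xi_ag(\xi)]=\sum_bE[\tau_{ab}\,\partial_bg(\xi)]$$
for all smooth $g$ with bounded gradient. Then $\Gamma=E\tau$ is the covariance matrix of $\xi$.

**Definition 5.** Let $s$ exceed a sufficiently large absolute constant, and let $e^{-s/10}\le\Delta\le s^{-3}$. A vector $\xi$ is *$(s,\Delta)$-normal* if it has a Stein kernel with $\Gamma_{aa}=1$ and $\|\tau_{ab}-\Gamma_{ab}\|_s\le\Delta$ for all $a,b$.

By Ledoux et al. (2015, Prop. 3.4), each coordinate of such a vector can be coupled with a standard normal $Z$ so that $\|\xi_a-Z\|_s\le\|Z\|_s\Delta\le\sqrt s\,\Delta$. Hence $\Pr[|\xi_a-Z|>e\sqrt s\,\Delta]\le e^{-s}$. As in Fang and Koike (2022), this yields
$$|\Pr[\xi_a>y]-\bar\Phi(y)|\le Cs\Delta\,\bar\Phi(y)\qquad(y\le\sqrt s).\tag{4.1}$$

**Lemma 6.** *Let $\xi$ be $(s,\Delta)$-normal with $M$ coordinates.*

*(i) If $1/2\le y\le\sqrt s/4$ and $(1-2\bar\Phi(y))^M\ge1/3$, then*
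$$\Pr[\,|\xi_a|\le y\ \ \forall a]\ge(1-2\bar\Phi(y))^M-Cs^{5/2}\Delta\,M\bar\Phi(y).$$

*(ii) Let $y_*\le y_a\le\sqrt s/4$ for all $a$, where $y_*$ exceeds a sufficiently large absolute constant. Put $\Lambda=\sum_a\Pr[\xi_a>y_a]$. Then for every $\lambda\in[0,1]$,*
$$\Pr[\xi_a\le y_a\ \ \forall a]\ge e^{-\lambda}(1+\lambda-\Lambda)-C\big(s^{5/2}\Delta+y_*\phi(y_*)\big)\Lambda.$$

The main term in (ii) is the tangent line to $e^{-\Lambda}$ at $\lambda$. Being linear in $\Lambda$, it can be averaged over a conditioning variable.

We also need two standard facts about functions $F$ of a standard normal vector $N$. The first is $\|F-EF\|_s\le C\sqrt s\,\|\nabla F\|_s$ (Pisier, 1986). The second is that centered functions $\xi_a(N)$ have the Stein kernel
$$\tau_{ab}=\int_0^1\big\langle E'\nabla\xi_a(\eta N+\sqrt{1-\eta^2}N'),\,\nabla\xi_b(N)\big\rangle\,d\eta,$$
where $E'$ averages over an independent copy $N'$. Applying the first fact to $\tau_{ab}$, as in the second-order Poincaré inequality of Chatterjee (2009), gives
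$$\|\tau_{ab}-\Gamma_{ab}\|_s\le C\sqrt s\;\max_a\|\nabla\xi_a\|_{2s}\;\max_a\big\|\,\|\nabla^2\xi_a\|\,\big\|_{2s}.\tag{4.2}$$

## 5. MODERATE CRITICAL VALUES

**5.1. Preliminaries.** From now on fix $\mathcal A$ and put
$$q=q_M(\alpha),\qquad\ell=\log(1/q),\qquad x=\bar\Phi^{-1}(q/2)\le\sqrt{2\ell}.$$
We have $Mq\le-\log(1-\alpha)\le\alpha+\alpha^2$. Bonferroni's inequality thus proves (3.1) if $\alpha\le\nu^{-1/2}$ or if $\nu$ is bounded. We therefore assume that $\alpha>\nu^{-1/2}$ and that $\nu$ exceeds a large absolute constant.

The map $z\mapsto\bar\Phi(x\sqrt z)$ is convex, so by Jensen's inequality the level-$q$ critical value of $\sqrt{\nu_a}\,|t_a|$ is at least $x$. Also $\Pr[\chi^2_d<d-2\sqrt{ds}]\le e^{-s}$ (Laurent and Massart, 2000). Let $\nu\le d\le\nu_a$ and $\ell\le s\le d^{1/4}$, and put $y=x(1-2\sqrt{s/d})$. Then (F1) gives
$$\Pr[P_a\le q,\ |\xi_a|\le y]\le e^{-s},\qquad 2\bar\Phi(y)\le q\big(1+Cs^{3/2}/\sqrt d\big).\tag{5.1}$$

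**5.2. A Stein kernel for the numerators.**

**Lemma 7.** *For each type of graph, $(\xi_a)_{a\in\mathcal A}$ has a Stein kernel with $\|\tau_{ab}-E\tau_{ab}\|_s\le C\sqrt{s/\nu}$ for $2\le s\le c\nu$.*

*Proof.* For a perturbation $\dot X$ of $X$, the first-order change of $T$ is $[e,f]^t\dot X[\tilde u,\tilde v]$ plus its transpose. Hence
$$\nabla\xi=\hat e\,\tilde v^t+(f-\xi\hat e)\,\tilde u^t/|e|.$$
The vector $\hat e_a$ depends only on the restriction of $X$ to $v_a^\perp$. Integration by parts in $Xv_a$ therefore gives the kernel
$$\tau_{ab}=\langle\hat e_av_a^t,\nabla\xi_b\rangle=\langle\hat e_a,\hat e_b\rangle\langle v_a,\tilde v_b\rangle+\frac{\langle\hat e_a,f_b-\xi_b\hat e_b\rangle}{|e_b|}\langle v_a,\tilde u_b\rangle.$$

Call a variable *nearly constant* if it is within $C\sqrt{s/\nu}$ in $L^s$ of a fixed number in $[-C,C]$, for $2\le s\le c\nu$. By Hölder's inequality, sums and products of boundedly many such variables are nearly constant. The variables $|e_b|/\sqrt{\nu_b}$ and $|f_b|/\sqrt{\nu_b}$, their reciprocals, and $\xi_b/\sqrt{\nu_b}$ are nearly constant. By (F3), so are $\langle v_a,\tilde u_b\rangle$ and $\langle v_a,\tilde v_b\rangle$. It remains to treat inner products of normalized residuals. By the symmetry between $u$ and $v$, it suffices to treat $\langle\hat e_a,\hat e_b\rangle$.

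Every conditioning set is an initial segment of $V$ with at most two elements removed. After interchanging $a$ and $b$ if necessary, we thus have $|K_a\setminus K_b|\le2$ and $\nu_b\le\nu_a+2$. Condition on the variables in $K_a\cap K_b$ and project them out. This leaves the same problem for a smaller standard normal matrix, with $|K_a|\le2$. Then $|e_a-Xu_a|^2$ is chi-square with at most two degrees of freedom.

Decompose $u_a$ along $H_b$, along $u_b$, and orthogonally to both. This gives
$$\langle Xu_a,\hat e_b\rangle=\langle u_a,u_b\rangle|e_b|+Z,$$
where $Z$ is centered normal with variance at most one. So $\langle e_a,\hat e_b\rangle/\sqrt{\nu_a}$ is nearly constant, and hence so is $\langle\hat e_a,\hat e_b\rangle$. □

**5.3. Proof of (3.1) when $\ell\le(\log\nu)^3$.** Take $s=32(\log\nu)^3$ and $d=\nu$ in (5.1). Since $q\le1/2$, we have $1/2\le y\le\sqrt s/4$. Moreover,
$$(1-2\bar\Phi(y))^M\ge1-\alpha-C\alpha s^{3/2}/\sqrt\nu\ge1/3.$$
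By Lemma 7, $\xi$ is $(s,\Delta)$-normal with $\Delta=C\sqrt{s/\nu}$. Lemma 6(i) and (5.1) bound the left side of (3.1) by $\alpha+C\alpha s^3/\sqrt\nu+Me^{-s}$. Finally, $Me^{-s}\le2\alpha e^{\ell-s}\le\alpha/\nu$. □

## 6. EXTREME CRITICAL VALUES: UNDIRECTED AND BIDIRECTED GRAPHS

Assume now that $\ell>(\log\nu)^3$. With chain graphs in mind, we allow part of the data to be held fixed.

A *stage* is a set $\mathcal S\subseteq\mathcal A$ together with a subspace $U\subseteq\mathbb R^p$, such that all $a\in\mathcal S$ have the same $\nu_a=d$ and satisfy $U\subseteq\operatorname{span}(H_a,u_a)$. Let $\mathcal F_U$ be the $\sigma$-field generated by the restriction of $X$ to $U$. By (F1), each $t_a$ with $a\in\mathcal S$ is independent of $\mathcal F_U$.

**Proposition 8.** *For every stage and every $D\in\mathcal F_U$, with $\lambda=|\mathcal S|q$,*
$$\Pr[D,\ P_a>q\ \ \forall a\in\mathcal S]\ge e^{-\lambda}\Pr[D]-C\lambda(\log\nu)^{5/2}/\sqrt\nu.\tag{6.1}$$

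For UGs and BGs, the whole of $\mathcal A$ is a stage with $U=\{0\}$. Since $e^{-Mq}\ge1-\alpha$, Proposition 8 completes the proof of Theorem 1 for these two types.

**6.1. Derivatives of one statistic.** Let $\Pi$ be the projection on $U^\perp$, and put $\kappa=(m-\dim U)/d\ge1$. Derivatives of functions of $X$ are now taken with respect to $X\Pi$.

**Lemma 9.** *Let $a\in\mathcal S$ and $2\le j\le cd$. Conditionally on $t=t_a$, the $L^j$ norms of $|\nabla t|$, $\|\nabla^2t\|$ and $\|\nabla^2t\|_F$ are at most*
$$C(1+t^2)\sqrt{\kappa/d},\qquad C(1+t^2)^{3/2}\kappa/d,\qquad C(1+t^2)^{3/2}\kappa/\sqrt d,$$
*respectively. Moreover, $|\nabla t|\ge c(1+t^2)\sqrt{\kappa/d}$ with conditional probability at least $1-Ce^{-cd}$.*

*Proof.* The matrix $X$ is held fixed on $U\cap\operatorname{span}H$, so we may project out these regressors. Afterwards $\dim U\le1$, $m\le\kappa d+1$, and the number $k$ of regressors lies in $[(\kappa-1)d-1,(\kappa-1)d]$. Put
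$$O=[e,f]T^{-1/2},\qquad B=\Pi[\tilde u,\tilde v]T^{-1/2},\qquad J=\Pi HA^+.$$
The two columns of $O$ are orthonormal.

Replace $X$ by $X+\eta N\Pi$. Then $T$ becomes $T^{1/2}ST^{1/2}$, where $S$ is the residual Gram matrix of $O+\eta NB$ regressed on $A+\eta N\Pi H$. The fitted values in this regression are $\eta(J^tN^tO+(I-Q)NB)$ up to terms of order $\eta^2$. Hence $S=I+\eta S_1+\eta^2S_2+o(\eta^2)$, where
$$S_1=O^tNB+B^tN^tO,$$
$$S_2=B^tN^tQNB-O^tNJJ^tN^tO-O^tNJNB-(O^tNJNB)^t.$$

Let $z_1,z_2$ be the normalized columns of $T^{1/2}$, so that $\langle z_1,z_2\rangle=r$. The perturbed statistic is $\sqrt{1+t^2}\,\langle z_1,Sz_2\rangle/\sqrt{\det S}$. Its linear part in $S-I$ is $\sqrt{1+t^2}\operatorname{tr}\Theta(S-I)$, where
$$\Theta=(z_1z_2^t+z_2z_1^t-rI)/2,\qquad\Theta^2=I/4.$$
It follows that
$$|\nabla t|=\sqrt{1+t^2}\,\|B\|_F.\tag{6.2}$$

The second derivative, divided by $\sqrt{1+t^2}$, is $2\operatorname{tr}\Theta S_2$ plus a quadratic form in $S_1$ with bounded coefficients. As a form in $N$, the latter has rank at most three and norm at most $C\|B\|^2$. The terms of $\operatorname{tr}\Theta S_2$ are given, up to transposition of $N$, by the Kronecker products $Q\otimes B\Theta B^t$, $O\Theta O^t\otimes JJ^t$ and $B\Theta O^t\otimes J$. Since $Q$ has rank $d+1$,
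$$\begin{aligned}\|\nabla^2t\|&\le C\sqrt{1+t^2}\,\big(\|B\|^2+\|J\|^2\big),\\ \|\nabla^2t\|_F&\le C\sqrt{1+t^2}\,\big(\sqrt d\,\|B\|^2+(\|B\|+\|J\|)\|J\|_F\big).\end{aligned}\tag{6.3}$$

We now bound the factors in conditional $L^j$, for $j\le cd$.

- We have $\|B\|^2\le(1+t^2)(1+\|\beta\|^2)(T_{11}^{-1}+T_{22}^{-1})$. By (F2) and (F3), $\|B\|$ has norm at most $C\sqrt{(1+t^2)\kappa/d}$.
- We have $\|J\|_F^2\le\operatorname{tr}(A^tA)^{-1}$. By (F2), (F3) and Minkowski's inequality, $\|J\|_F$ has norm at most $C\sqrt\kappa$.
- We have $\|J\|\le\|A^+\|$, and $\Pr[\|A^+\|\ge ez\sqrt m/(d+2)]\le z^{-(d+2)}$ for $z\ge1$ (Halko et al., 2011, Prop. 10.4). So $\|J\|$ has norm at most $C\sqrt{\kappa/d}$.

With (6.2), (6.3) and Hölder's inequality, these prove the upper bounds.

For the lower bound put $z=(-T_{12}/T_{11},1)^t$. Then $T^{-1}\succeq(1+t^2)zz^t/T_{22}$, so
$$\|B\|_F^2\ge(1+t^2)\,|\Pi[\tilde u,\tilde v]z|^2/T_{22}.$$
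The space $U^\perp$ contains $v$, and it contains a subspace of $\operatorname{span}H$ of dimension at least $k-1$. The component along $v$ gives $|\Pi[\tilde u,\tilde v]z|\ge1$, which suffices if $\kappa\le2$. If $\kappa>2$, then by (F2), (F3) and $|z|\ge1$, the squared length given $T$ is stochastically at least $\chi^2_{k-1}/\chi^2_{d+2}$, with $k-1\ge\kappa d/2-2$. Chi-square tail bounds for these variables and for $T_{22}$ finish the proof. □

**6.2. Rescaling.** Define $t_*$ by $\Pr[|t|>t_*]=q$, and put $r_*=t_*/\sqrt{1+t_*^2}$. Since $\sqrt d\,t_*\ge x\ge c\sqrt\ell$,
$$dr_*^2\ge c\min(\ell,d)\ge c(\log\nu)^3.$$
Put
$$W=\frac{dt_*}{1+t_*^2}\,(|t|-t_*),\qquad L^2=C_1\log\nu,\qquad\sigma=\frac L{t_*\sqrt{\kappa d}}\le1.$$
Up to a null set, the test rejects exactly when $W>0$. The absolute constant $C_1$ will be chosen large, after the constants $C_0$, $c_1$ and $\gamma$ below. The lower bound on $\nu$ is chosen last.

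On the window $|W|\le2L^4$, we have $\big||t|/t_*-1\big|\le2L^4/(dr_*^2)\le1/10$. The density of $|t|$ is proportional to $(1+t^2)^{-(d+1)/2}$, so on the window the log-density of $W$ has slope in $[-2,0]$. Also, for $t>0$,
$$\int_t^\infty(1+z^2)^{-(d+1)/2}dz\le\frac{\sqrt{1+t^2}}t\int_t^\infty z(1+z^2)^{-(d+2)/2}dz=\frac{(1+t^2)^{-(d-1)/2}}{d\,t}.$$
So the hazard rate of $W$ is at least $1/2$ on the window. Consequently,
$$\Pr[W\ge-w]\le Cqe^{2w},\qquad\Pr[W>w]\le qe^{-w/2}\qquad(0\le w\le2L^4).\tag{6.4}$$

Since $r_*\sqrt d\ge L^2$, Lemma 9 gives the following bounds in $L^j$, $j\le c\nu$, conditionally on any value of $W$ in the window:
$$\sigma|\nabla W|\le CL,\qquad\sigma^2\|\nabla^2W\|\le C/\sqrt\nu,\qquad\sigma^2\|\nabla^2W\|_F\le C.\tag{6.5}$$
It also gives $\sigma|\nabla W|\ge c_0L$ with conditional probability at least $1-Ce^{-c\nu}$, for an absolute $c_0>0$.

**6.3. Proof of Proposition 8.** Let $X_0$ and $N$ be independent standard normal matrices, and put
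$$X_\theta=X_0(I-\Pi)+(X_0\cos\theta+N\sin\theta)\Pi.$$
We take $X=X_\sigma$ as the data and write $\Pr_0,E_0$ for conditioning on $X_0$. For $1\le w\le L^4$, let $\psi_w$ be a smooth odd function with $0\le\psi_w'\le1$ and $|\psi_w''|\le C$. We choose it to be the identity on $[-w,w]$ and constant on $[2w,\infty)$. Steps 1 and 2 concern a single $a\in\mathcal S$.

*Step 1: the perturbation moves $W$ only a little.* Let $W_0=W(X_0)$. The derivative of $X_\theta$ in $\theta$ is independent of $X_\theta$ and distributed as $N\Pi$. Integrating along the path and using (6.4) and (6.5) gives
$$\|\psi_w(W)-\psi_w(W_0)\|_j\le\sigma\sqrt j\,\|\psi_w'(W)\nabla W\|_j\le CL\sqrt j\,(Cqe^{4w})^{1/j}.$$
Apply Markov's inequality with $j=cw^2/L^2$. For a large absolute constant $C_0$, we obtain
$$\Pr\big[|\psi_w(W)-\psi_w(W_0)|\ge w/2\big]\le Cqe^{4w-j}\le qe^{-w}\qquad(C_0L^2\le w\le L^4).$$
Put $w_0=C_0L^2$ and $s=100w_0$. The choices $w=w_0$ and $w=L^4$, together with (6.4), give
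$$\Pr[W>0,\ |W_0|>w_0]\le2qe^{-w_0/4},\qquad\Pr[|W_0|\le w_0,\ |W|>L^4]\le qe^{-L^4}.\tag{6.6}$$

*Step 2: almost all rejections come from good pairs.* Let $\gamma\in(0,1)$ be an absolute constant, fixed in Step 3. Given $X_0$, call $a$ *good* if $|W_0|\le w_0$ and the following hold:

- (a) $\Pr_0[W>0]\ge e^{-3w_0}$;
- (b) $\Pr_0[|W|>L^4]\le e^{-L^4/2}$;
- (c) $\Pr_0[W>\gamma L^2]\le e^{-\gamma L^2/4}$;
- (d) the three variables in (6.5), multiplied by $1\{|W|\le2L^4\}$, have $L^j(\Pr_0)$ norms at most $e$ times the bounds there, for $j=5L^4$;
- (e) $\Pr_0[|W|\le L^4,\ \sigma|\nabla W|<c_0L]\le1/4$.

By (6.4), the probability that $W>0$, $|W_0|\le w_0$ and (a) fails is at most $Cqe^{2w_0}e^{-3w_0}$. For the other conditions we use Markov's inequality. By (6.6), the probability that $|W_0|\le w_0$ and (b) fails is at most $qe^{-L^4/2}$. By (6.4), (6.5) and the gradient lower bound, conditions (c), (d) and (e) fail with probabilities at most
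$$qe^{-\gamma L^2/4},\qquad Cqe^{4L^4-5L^4},\qquad Cqe^{2L^4-c\nu}.$$
Combining these with the first bound in (6.6), for large $C_1$ we get
$$\Pr[W_a>0,\ a\text{ is not good}]\le q/\nu.\tag{6.7}$$

*Step 3: the good pairs are conditionally nearly normal.* Fix $X_0$. For good $a$, regard $F_a=\psi_{L^4}(W_a)$ as a function of $N$. Its Hessian is $\sin^2\sigma\,(\psi'\nabla^2W+\psi''\nabla W\otimes\nabla W)$. By (b), (d) and Hölder's inequality, the $L^{2s}(\Pr_0)$ norm of the second term is at most
$$CL^2e^{-L^4/(8s)}=CL^2e^{-L^2/(800C_0)}\le\nu^{-1/2}$$
for large $C_1$. Thus, in $L^{2s}(\Pr_0)$,
$$|\nabla F_a|\le CL,\qquad\|\nabla^2F_a\|\le C/\sqrt\nu,\qquad\|\nabla^2F_a\|_F\le C.$$
Conditions (b) and (e) give $E_0|\nabla F_a|^2\ge cL^2$. Let $\varsigma_a^2$ be the conditional variance of $F_a$. Bessel's inequality, followed by the Poincaré inequality for $\nabla F_a$, gives
$$\varsigma_a^2\ge|E_0\nabla F_a|^2\ge E_0|\nabla F_a|^2-E_0\|\nabla^2F_a\|_F^2\ge c_1^2L^2.$$
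Here $c_1\in(0,1)$ is absolute and does not depend on $\gamma$ or $C_1$. We now fix $\gamma=c_1^2/16$.

Put $\zeta_a=(F_a-E_0F_a)/\varsigma_a$ and $y_a=-E_0F_a/\varsigma_a$, so that $W_a>0$ if and only if $\zeta_a>y_a$. By (4.2), the vector $(\zeta_a:a\text{ good})$ is $(s,\Delta)$-normal under $\Pr_0$, with $\Delta=C/\sqrt\nu$.

It remains to locate the thresholds. If $y_a>\sqrt s/4$, then (4.1) gives $\Pr_0[W_a>0]\le e^{-s/32}<e^{-3w_0}$, contrary to (a). In the other direction, (4.1) and (c) give
$$\Pr\nolimits_0[\zeta_a>\sqrt\gamma L/2]>e^{-\gamma L^2/4}\ge\Pr\nolimits_0[\zeta_a>y_a+\gamma L^2/\varsigma_a].$$
Hence $y_a\ge\sqrt\gamma L/2-\gamma L/c_1=\sqrt\gamma L/4=:y_*$. For large $C_1$ we have $y_*\phi(y_*)\le\nu^{-1/2}$.

*Step 4: averaging.* Let $\Lambda_0=\sum_{a\in\mathcal S}\Pr_0[W_a>0]$. Apply Lemma 6(ii) to the good pairs and a union bound to the others:
$$\Pr\nolimits_0[W_a\le0\ \ \forall a\in\mathcal S]\ge e^{-\lambda}(1+\lambda-\Lambda_0)-\frac{C(\log\nu)^{5/2}}{\sqrt\nu}\Lambda_0-\sum_{a\text{ not good}}\Pr\nolimits_0[W_a>0].$$
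The event $D$ is determined by $X_0$ and is independent of each $W_a$. Therefore $E[1_D\Lambda_0]=\lambda\Pr[D]$. Multiply by $1_D$, take expectations and use (6.7). This gives (6.1). □

## 7. ACYCLIC DIRECTED GRAPHS AND CHAIN GRAPHS

**7.1. Acyclic directed graphs.** Here classical results suffice, for every $\nu$ and $\alpha$. Condition on the first $j-1$ variables, and consider the $M_j$ pairs $ij\in\mathcal A$. Their numerators $\xi_a$ are jointly normal with standard marginals. Their common denominator is an independent chi variable.

Let $\pi$ be the acceptance probability of one test given the denominator, so that $E\pi=1-q$. By the inequalities of Šidák and Jensen, all $M_j$ tests accept with conditional probability at least $E\pi^{M_j}\ge(1-q)^{M_j}$. The earlier tests depend only on the first $j-1$ variables. Multiplying over $j$ gives (3.1) with $\varepsilon_\nu=0$.

**7.2. LWF chain graphs.** By Section 5 we may assume $\ell>(\log\nu)^3$. Let $U_k=\operatorname{span}(h_l:l\in V_{k-1})$. The pairs $ij\in\mathcal A$ with $j$ in block $k$ form a stage with subspace $U_k$. The event that all tests of earlier blocks accept lies in $\mathcal F_{U_k}$.

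Apply (6.1) to the blocks in turn. The values of $\lambda$ add up to $Mq$, so all tests accept with probability at least
$$e^{-Mq}-CMq(\log\nu)^{5/2}/\sqrt\nu.$$
This proves (3.1).

**7.3. AMP chain graphs.** Again let $\ell>(\log\nu)^3$. Block $k$ has *within* pairs, with both vertices in the block, and *between* pairs, with $i\in V_{k-1}$. Each kind separately forms a stage with subspace $U_k$. The between pairs have $d_k=m-|V_{k-1}|$ degrees of freedom. We distinguish two cases.

First, consider the blocks with $d_k<e^{\ell/4}$. They are the last blocks of the chain. Since $p\le m$, together they contain fewer than $e^{\ell/4}$ variables. Their within pairs thus have total rejection probability at most $e^{\ell/2}q=e^{-\ell/2}\le\alpha/\nu$. We discard these pairs by a union bound and apply (6.1) to the between pairs.

Second, let $d_k\ge e^{\ell/4}$, and let $M'$ be the number of between pairs. Apply (5.1) to them with $d=d_k$ and $s=2\ell$. At a cost of $q^2$ per pair, we may replace acceptance by $|\xi_a|\le y$, where $2\bar\Phi(y)\le q(1+1/\nu)$.

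For a between pair, $v_a\perp U_k$, and $\hat e_a$ is an $\mathcal F_{U_k}$-measurable vector in $XU_k$. Given $\mathcal F_{U_k}$, these $\xi_a$ are therefore jointly normal with standard marginals. By Šidák's inequality, they all lie in $[-y,y]$ with conditional probability at least
$$(1-2\bar\Phi(y))^{M'}\ge e^{-M'q}-CM'q/\nu.$$
They are also conditionally independent of the within tests, which depend only on the projection of the data on $(XU_k)^\perp$. Applying Proposition 8 to the within pairs now gives (6.1) for the whole block, with a larger absolute constant.

Iterating over the blocks as in Section 7.2 completes the proof of Theorem 1. □

## 8. CONCLUDING REMARKS

The validity of the Šidák–Holm correction in Gaussian graphical model selection is controlled by the residual degrees of freedom alone, provided the marginal $p$-values are exact. With Fisher's approximation, validity holds for $\log p=o(\sqrt\nu)$ and can fail completely when $\log p/\sqrt\nu\to\infty$.

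We have not evaluated the constant in Theorem 1 or optimized the power of the logarithm, so Corollary 2 is not yet a numerical recipe. For BGs and fixed $\alpha$, the worst-case excess over $\alpha$ lies between the orders $1/\nu$ and $(\log\nu)^9/\sqrt\nu$. We do not know its exact order, nor whether it vanishes for UGs.

Prior information that removes pairs from the list of tests is covered, since $\mathcal A$ is arbitrary. The reduced conditioning sets that Drton and Perlman (2008) derive from such information are not treated here.

## REFERENCES

- ACHARD, S., BORGNAT, P. and GANNAZ, I. (2020). Asymptotic control of FWER under Gaussian assumption: application to correlation tests. arXiv:2007.00909.
- ANDERSON, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.
- CAI, T. T. and JIANG, T. (2012). Phase transition in limiting distributions of coherence of high-dimensional random matrices. *J. Multivariate Anal.* **107** 24–39.
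- CHATTERJEE, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* **143** 1–40.
- CHERNOZHUKOV, V., CHETVERIKOV, D., KATO, K. and KOIKE, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
- DRTON, M. and PERLMAN, M. D. (2004). Model selection for Gaussian concentration graphs. *Biometrika* **91** 591–602.
- DRTON, M. and PERLMAN, M. D. (2007). Multiple testing and error control in Gaussian graphical model selection. *Statist. Sci.* **22** 430–449.
- DRTON, M. and PERLMAN, M. D. (2008). A SINful approach to Gaussian graphical model selection. *J. Statist. Plann. Inference* **138** 1179–1200.
- FAN, J. and JIANG, T. (2019). Largest entries of sample correlation matrices from equi-correlated normal populations. *Ann. Probab.* **47** 3321–3374.
- FANG, X. and KOIKE, Y. (2022). From $p$-Wasserstein bounds to moderate deviations. arXiv:2205.13307.
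- FANG, X., KOIKE, Y., LIU, S.-H. and ZHAO, Y.-K. (2023). High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.
- HALKO, N., MARTINSSON, P.-G. and TROPP, J. A. (2011). Finding structure with randomness. *SIAM Rev.* **53** 217–288.
- HOLM, S. (1979). A simple sequentially rejective multiple test procedure. *Scand. J. Statist.* **6** 65–70.
- KUCHIBHOTLA, A. K., RINALDO, A. and WASSERMAN, L. (2020). Berry–Esseen bounds for projection parameters and partial correlations with increasing dimension. arXiv:2007.09751.
- LAURENT, B. and MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.
- LEDOUX, M., NOURDIN, I. and PECCATI, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* **25** 256–306.
- MULGUND, A. (2026a). Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.
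- MULGUND, A. (2026b). Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.
- PISIER, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206** 167–241.
- ŠIDÁK, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62** 626–633.
- SZAREK, S. J. and WERNER, E. (1999). A nonsymmetric correlation inequality for Gaussian measure. *J. Multivariate Anal.* **68** 193–211.
- WASSERMAN, L., KOLAR, M. and RINALDO, A. (2014). Berry–Esseen bounds for estimating undirected graphs. *Electron. J. Stat.* **8** 1188–1224.
- *The dimension-free query complexity of exact Gaussian tilting* (2026). arXiv:2612.35381.

## APPENDIX A. PROOF OF THE INEQUALITIES FOR NEARLY NORMAL VECTORS

We begin with a one-sided inequality for exactly normal vectors. It is closely related to the adaptive tilting of Mulgund (2026a) and to the centroid comparison of Szarek and Werner (1999). For equal thresholds, Mulgund (2026b) gives a sharp bound. An asymptotic bound for large thresholds, with a conditioning argument related to our Section 6, appears in arXiv:2612.35381. We prove the quantitative form that we need.

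**Lemma 10.** *If $Z\sim\mathcal N(0,\Gamma)$ has unit variances and all $y_a$ exceed a sufficiently large absolute constant, then*
$$\Pr[Z_a\le y_a\ \ \forall a]\ge\exp\Big\{-\sum_a\big(1+Cy_a\phi(y_a)\big)\bar\Phi(y_a)\Big\}.$$

*Proof.* By continuity we may assume that $\Gamma$ is nonsingular. Put $h=\phi/\Phi$ and $\mu(z)=z+h(z)=E[z-Z_1\mid Z_1\le z]$. Then $h'=-h\mu<0$, and $\mu'=1-h\mu>0$ because it is the variance of a truncated normal law. Define the decreasing function $\rho$ on $(0,\infty)$ by $\rho(h(z))=\mu(z)$.

Let $\mathcal C=\{Z_a\le y_a\ \forall a\}$ and $\omega_a=\partial\log\Pr[\mathcal C]/\partial y_a$. By Prékopa's theorem, the density of $Z_a$ given $\mathcal C$ is $\phi$ times a log-concave function. Its value at $y_a$ is $\omega_a$. Compare it with the unit-variance normal density truncated to $(-\infty,y_a]$ that has the same value at $y_a$. The ratio is log-concave and equals one at $y_a$, so it is at least one exactly on an interval ending at $y_a$. The first law is thus stochastically larger, and
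$$E[y_a-Z_a\mid\mathcal C]\le\rho(\omega_a).$$
Integration by parts gives $E[Z\mid\mathcal C]=-\Gamma\omega$. Hence
$$\sum_a\omega_a\big(y_a-\rho(\omega_a)\big)\le-\omega^t\Gamma\omega\le0.\tag{A.1}$$

Choose $z_0\ge0$ such that $h\mu<1/2$ on $[z_0,\infty)$. At $\omega=h(z)$, the derivative of $\omega\rho(\omega)$ is $\mu+h-1/\mu$. This increases in $z\ge z_0$, since its $z$-derivative exceeds $1-2h\mu$. So $\omega\rho(\omega)$ is concave on $(0,h(z_0)]$.

For $y=\mu(z)\ge\mu(z_0)+1$, put $w(y)=h(z)$ and $k(y)=\mu'(z)/\mu(z)\in(0,1]$. Then
$$\omega(y-\rho(\omega))\ge k(y)(\omega-w(y))\qquad(\omega>0).$$
For $\omega\le h(z_0)$, this is the tangent inequality at $w(y)$. For larger $\omega$, it follows from $y-\rho(\omega)\ge1$. Thus (A.1) gives $\sum_ak(y_a)\omega_a\le\sum_ak(y_a)w(y_a)$.

Move each $y_a$ to infinity with velocity $k(y_a)$. The left side is then the derivative of $\log\Pr[\mathcal C]$, and integration yields
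$$-\log\Pr[\mathcal C]\le\sum_a\int_{y_a}^\infty w(y)\,dy.$$
Finally, $w=\phi(y-w)/\Phi(y-w)\le1$. Hence $w\le2\phi(y-1)$, so $yw$ is bounded. It follows that $w\le\phi(y)e^{yw}(1+Cw)\le C\phi(y)$, and then that $w\le\phi(y)(1+Cy\phi(y))$. □

Next we compare an $(s,\Delta)$-normal vector with a normal one. Fang et al. (2023) obtain errors nearly linear in $\Delta$ when the correlations are bounded away from $\pm1$. We use a separation condition of this kind and treat nearly parallel coordinates by a union bound.

**Lemma 11.** *Let $\xi$ be $(s,\Delta)$-normal, $Z\sim\mathcal N(0,\Gamma)$ and $\theta=10^{-3}s^{-2}$. Let $1/2\le y_a\le\sqrt s/4$, put $q_a=\bar\Phi(y_a)$, and assume $\Lambda'=\sum_aq_a\le4$. Let $\mathcal R$ be a set of indices such that*

- *$\Gamma_{ab}\le1-\theta$ for distinct $a,b\in\mathcal R$;*
- *each $b\notin\mathcal R$ has some $a\in\mathcal R$ with $\Gamma_{ab}>1-\theta$ and $y_a\le y_b$.*

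*Then*
$$\Pr[\xi_a\le y_a\ \forall a]\ge\Pr[Z_a\le y_a\ \forall a\in\mathcal R]-\frac13\sum_{b\notin\mathcal R}q_b-Cs^{5/2}\Delta\Lambda'.$$

*Proof.* Since $q_a\ge e^{-s/20}$, the number $M$ of indices is at most $4e^{s/20}$. Put $\delta=e\sqrt s\,\Delta$. Call a term *negligible* if it is at most $CM^4\delta^{-2}e^{-s}$. Such a term is at most $Ce^{-3s/5}\le C\Delta\Lambda'$.

Take $Z$ independent of $(\xi,\tau)$, and put $\xi^\eta=\sqrt\eta\,\xi+\sqrt{1-\eta}\,Z$ for $0\le\eta\le1$. This vector has kernel $\eta\tau+(1-\eta)\Gamma$, so it is also $(s,\Delta)$-normal.

A scalar variable $Y$ with kernel $\tau_Y$ satisfies $\|Y\|_s^2\le s\|\tau_Y\|_s$. To see this, apply the Stein identity to truncations of $|y|^{s-1}\operatorname{sgn}y$ and use Hölder's inequality. If $\pm\Gamma_{ab}>1-\theta$, the kernel of $\xi_a^\eta\mp\xi_b^\eta$ has $L^s$ norm at most $2\theta+4\Delta\le6\theta$. Markov's inequality then gives
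$$\Pr\big[|\xi_a^\eta\mp\xi_b^\eta|>1/(4\sqrt s)\big]\le e^{-s}.\tag{A.2}$$

Let $b\notin\mathcal R$, and let $a\in\mathcal R$ be as in the statement. By (A.2), (4.1) and $\phi(y_b)\le\sqrt s\,q_b$,
$$\Pr[\xi_a\le y_a,\ \xi_b>y_b]\le e^{-s}+\Pr\big[y_b<\xi_b\le y_b+1/(4\sqrt s)\big]\le q_b/3.$$
It remains to compare $\xi$ and $Z$ on $\mathcal R$.

Let $g(z)=\prod_{a\in\mathcal R}g_a(z_a)$, where $g_a(z)=\Phi((y_a-z)/\delta-2\sqrt s)$. We have $|g_a'|\le1/\delta$ and $|\partial_{ab}g|\le\delta^{-2}$. Outside $I_a=[y_a-4\delta\sqrt s,\,y_a]$, the function $g_a$ is within $e^{-2s}$ of $1\{z\le y_a\}$, and $|g_a'|\le e^{-2s}/\delta$. By (4.1),
$$\Pr[\xi_a^\eta\in I_a]\le C\delta sq_a,\qquad E|g_a'(\xi_a^\eta)|\le Csq_a.\tag{A.3}$$
Replacing the indicators by $g$ thus costs at most $C\delta s\Lambda'$. The Stein identity gives
$$\frac d{d\eta}Eg(\xi^\eta)=\frac12\sum_{a,b}E\big[(\tau_{ab}-\Gamma_{ab})\,\partial_{ab}g(\xi^\eta)\big].$$

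The event that some $|\tau_{ab}-\Gamma_{ab}|$ exceeds $e\Delta$ has probability at most $M^2e^{-s}$. By Hölder's inequality, its contribution is negligible. Off this event, first take the expectation $E'$ over $Z$. Gaussian integration by parts gives
$$E'\partial_{aa}g=(1-\eta)^{-1/2}E'[Z_a\partial_ag]-\sum_{b\ne a}\Gamma_{ab}E'\partial_{ab}g.$$
Since $\partial_{ab}g\ge0$ for $a\ne b$, we obtain, up to a negligible term,
$$\Big|\frac d{d\eta}Eg(\xi^\eta)\Big|\le C\Delta\sum_a\Big\{\frac{E|Z_ag_a'(\xi_a^\eta)|}{\sqrt{1-\eta}}+\sum_{b\ne a}E\,\partial_{ab}g(\xi^\eta)\Big\}.\tag{A.4}$$

Splitting at $|Z_a|=2\sqrt s$ and using (A.3) gives $E|Z_ag_a'|\le Cs^{3/2}q_a$. The terms with $\Gamma_{ab}<-1+\theta$ have negligible sum by (A.2), because $\xi_a^\eta\in I_a$ and $\xi_b^\eta\in I_b$ force $\xi_a^\eta+\xi_b^\eta>1/2$.

For the remaining terms, fix $a$ and let $\mathcal B=\{b\in\mathcal R:|\Gamma_{ab}|\le1-\theta\}$. Given $\xi$ and $Z_a$, the vector $(\xi_b^\eta)_{b\in\mathcal B}$ is normal with variances at least $(1-\eta)\theta$. We use Nazarov's inequality (Fang et al., 2023, Cor. 2.1). It states that, for a normal vector with at most $M$ coordinates and variances at least $\varsigma^2$, raising all thresholds of a lower orthant by $\epsilon$ increases its probability by at most $C\epsilon\sqrt{1+\log M}/\varsigma$.

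The conditional mean of $\prod_{b\in\mathcal B}g_b$ is such an orthant probability, with independent $\mathcal N(0,\delta^2)$ noise added to each coordinate. Differentiating at $\epsilon=0$ gives
$$E\Big[\sum_{b\in\mathcal B}|g_b'|\prod_{l\in\mathcal B\setminus\{b\}}g_l\ \Big|\ \xi,Z_a\Big]\le\frac{C\sqrt s}{\sqrt{(1-\eta)\theta}}\le\frac{Cs^{3/2}}{\sqrt{1-\eta}}.$$
Multiplying by $|g_a'(\xi_a^\eta)|$ and using (A.3), we find $\sum_{b\in\mathcal B}E\,\partial_{ab}g\le Cs^{5/2}q_a/\sqrt{1-\eta}$. Integrating (A.4) over $\eta$ completes the proof. □

*Proof of Lemma 6.* (i) Put $q'=2\bar\Phi(y)$, so that $Mq'\le\log3$. Choose a maximal set $R$ of indices with $|\Gamma_{ab}|\le1-\theta$ for distinct $a,b\in R$. Apply Lemma 11 to $(\xi,-\xi)$, with $\mathcal R$ consisting of both copies of $R$. By Šidák's inequality, the two main terms add up to at least
$$(1-q')^{|R|}-(M-|R|)q'/3.$$
This is at least $(1-q')^M$, because $(1-q')^{|R|}-(1-q')^M\ge(M-|R|)q'(1-q')^M$.

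(ii) If $\Lambda>2$, the asserted bound is negative. Otherwise (4.1) gives $|\Lambda'-\Lambda|\le Cs\Delta\Lambda$, and in particular $\Lambda'\le4$. Visit the indices in increasing order of $y_a$. Add an index to $\mathcal R$ if its correlation with every index already chosen is at most $1-\theta$. This set satisfies the conditions of Lemma 11. By Lemma 10 and the convexity of the exponential function,
$$\Pr[Z_a\le y_a\ \forall a\in\mathcal R]\ge e^{-\lambda}\Big(1+\lambda-\sum_{a\in\mathcal R}q_a\Big)-Cy_*\phi(y_*)\Lambda'.$$
Since $1/3\le e^{-\lambda}$, Lemma 11 gives the assertion with $\Lambda'$ in place of $\Lambda$. The difference between the two is absorbed in the error term. □
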